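# A note on small signal generators: Typical conditioning in the relaxed fundamental lemma for uniformly stable SISO systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang and Lee showed that a nonresonant signal generator of dimension $L$, instead of $L+n$, gives informative windows of length $L$ for almost all initial states of a single-input-single-output system of order $n$. We study how much of this relaxation survives when rank is replaced by a normalized smallest singular value, the *margin*. Let $L>n$, let the generator have dimension $L+k$ with $0\le k<n$, and let the poles lie in a fixed disk of radius less than one. For every such system of large order, with probability at least $1-\delta$, the margin is at most $n^7e^{-cn/(k+1)}$ at all data lengths. This holds for multisines of bounded amplitude with a Gaussian initial state, for Gaussian periodic inputs applied from rest, and for any nonresonant generator with a Gaussian initial state centered on its steady state. For Gaussian periodic inputs, long enough data and $1\ll k\ll\sqrt{n/\log n}$, the margin is $\exp(-(1+o(1))\,n/(2k))$ in probability, whatever the system. The same inputs give an inverse-polynomial margin when $k$ is proportional to $n$. So does a delayed pulse with $k=0$, from every initial state of normalized norm at most $n$.

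## I. Introduction

Data-driven methods replace a model of a linear time-invariant system by a Hankel matrix of measured input–output windows. Willems' fundamental lemma [1] justifies this. For a controllable system of order $n$, the windows of length $L$ span all trajectories if the input is persistently exciting of order $L+n$. This order is necessary if all systems and initial states are to be covered [3], [4], although online designs need fewer samples [5].

Yang and Lee [2] lowered the requirement in the single-input-single-output (SISO) case by giving up a null set of initial states. They take the input from an autonomous linear system, a signal generator, and show that dimension $N_g\ge L$ is enough. For $L=n+1$, this nearly halves the number of frequencies in a multisine.

As a statement about rank, their threshold is optimal. The natural improvement would be a bound on the smallest singular value, which is what matters under noise. The robust fundamental lemmas [6], [7] assume Willems' order of excitation and do not apply here. We therefore ask how far the data are from losing rank when the initial state is *typical*.

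The answer is governed by the excess $k=N_g-L$. We represent the transient by a random power series. Each zero of this series well inside the unit disk hides one direction of the state space, and the generator can compensate for only $k$ of them. This costs a factor of about $e^{-n/(2k)}$.

Exponential ill-conditioning is known to arise from weak controllability [9], and in Krylov matrices with real spectrum [10]. Our normalization removes these effects by making the controllability Gramian the identity. The idea that zeros of a symbol produce small singular values comes from the splitting phenomenon for banded Toeplitz matrices [11]; see [12] for random symbols. Here the number of relevant zeros may grow with $n$, and the matrices need not be Toeplitz. We count zeros by standard methods for Gaussian analytic functions [13]–[15]. Pulse inputs are classical, and their robustness from rest in fixed dimension is studied in [8].

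For $L>n$ and poles in a fixed disk of radius $\rho<1$, we make three contributions.

(a) In three random experiments, we show that the margin is at most $n^7e^{-cn/(k+1)}$ with probability at least $1-\delta$ (Section IV).

(b) For periodic experiments with $1\ll k\ll\sqrt{n/\log n}$, we find the exact exponent $n/(2k)$, which does not depend on the poles (Section V-A).

(c) We show that a generator of the minimal dimension $L$, which is not a multisine, has an inverse-polynomial margin on a whole ball of initial states (Section V-B).

Section II defines the margin, and Section III introduces the power series. Section VI concludes. The probabilistic estimates are proved in the Appendix.

*Notation:* $\mathbb D$ and $\mathbb T$ are the open unit disk and the unit circle. $\|\cdot\|$ is the Euclidean or spectral norm. $\|g\|_{2,R}$ and $\|g\|_{\infty,R}$ are the root mean square and the maximum of $|g|$ on $|z|=R$, with $R$ omitted when $R=1$. We set $r=1-1/n$, $u^{\langle L\rangle}(t)=[u(t)\ \cdots\ u(t+L-1)]^\top$ and $\mathscr C_j(A,B)=[B\ \cdots\ A^{j-1}B]$. Zeros are counted with multiplicity.

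Positive constants $K$ and $c$ depend only on the parameters $\rho,M,\delta$ below, and $K$ may change from line to line. Throughout, $n$ is sufficiently large in terms of these parameters. Limits are taken along arbitrary sequences of systems and experiments with $n\to\infty$ and $\rho$ fixed.

## II. Preliminaries

Consider a real, controllable and observable SISO system
$$x(t+1)=Ax(t)+Bu(t)\in\mathbb R^n,\qquad y(t)=Cx(t)+Du(t),\tag{1}$$
with transfer function $G$.

**Assumption 1.** The spectral radius of $A$ is at most $\rho<1$, and $L\ge n+1$.

We choose coordinates in which the controllability Gramian is the identity:
$$AA^\top+BB^\top=I.$$

### A. Margin of input–output data

Given $T\ge L$ samples, let $\mathscr D_T$ have columns $(u^{\langle L\rangle}(t),x(t))$ for $0\le t\le T-L$. Let the input–output Hankel matrix $\mathscr H_T$ have columns $(u^{\langle L\rangle}(t),y^{\langle L\rangle}(t))$. Then $\mathscr H_T=\Phi\mathscr D_T$, where the columns of $\Phi$ form a basis of the space of all input–output windows. Define the *margin*
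$$s_T=\min_{\|\eta\|^2+\|\xi\|^2=1}\big\|[\eta^\top\ \xi^\top]\mathscr D_T\big\|.\tag{2}$$
Real and complex vectors give the same minimum. The data are informative, meaning that $\mathscr H_T$ spans all windows, exactly when $s_T>0$.

The margin has a coordinate-free meaning. Under stationary white input of unit variance, one input–output window has covariance $\Sigma=\Phi\Phi^\top$. Hence $s_T^2$ is the largest $\alpha$ with $\mathscr H_T\mathscr H_T^\top\succeq\alpha\Sigma$. It is the number of white-noise windows that the experiment is worth in its weakest direction. Moreover, the $(L+n)$-th singular value of $\mathscr H_T$ is at most $\|\Phi\|s_T\le(1+\|G\|_\infty^2)^{1/2}s_T$.

### B. Brief summary of the relaxed fundamental lemma

A signal generator is a system
$$w(t+1)=S_gw(t)\in\mathbb R^{N_g},\qquad u(t)=L_gw(t),\qquad w(0)=w_0.$$
It is *nonresonant* if $A$ and $S_g$ have no common eigenvalue. Then $A\Pi+BL_g=\Pi S_g$ has a unique solution, and, as in [2],
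$$x(t)=\Pi w(t)+A^t\bar x_0,\qquad \bar x_0=x(0)-\Pi w_0.\tag{3}$$

**Proposition 1** ([2, Theorem 1]). *Let the generator be nonresonant, with $(L_g,S_g)$ observable and $(S_g,w_0)$ controllable. Let $T\ge N_g+L+n-1$.*

*(a) If $N_g<L$, then $s_T=0$ for all $x(0)$.*

*(b) If $L\le N_g<L+n$, then $s_T>0$ for almost all $x(0)$.*

*(c) If $N_g\ge L+n$, then $s_T>0$ for all $x(0)$.*

We study case (b), so from now on $N_g=L+k$ with $0\le k<n$.

## III. Transients represented by power series

### A. Three experiments and their symbols

A generator is a *multisine* if $S_g$ is diagonalizable with spectrum on $\mathbb T$. We consider the following experiments.

- **(E1)** Any nonresonant generator, with $x(0)\sim\mathcal N(\Pi w_0,I)$.
- **(E2)** Any multisine with $\sup_{t\ge0}|u(t)|\le M$, with $x(0)\sim\mathcal N(0,I)$. This is the state left by past white input.
- **(E3)** The initial state $x(0)=0$, with an $N_g$-periodic input whose first $N_g$ samples are independent $\mathcal N(0,1)$ variables.

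In (E1) and (E2) the generator is deterministic, but it may depend on the system. Every $N_g$-periodic input is a multisine, generated by a cyclic shift. A *periodic experiment* means either (E3), or (E1) or (E2) with the unit pulse train: $u(t)=1$ if $N_g$ divides $t$, and $u(t)=0$ otherwise.

A *symbol* is a function $f$, analytic in $\mathbb D$, such that $\bar x_0=f(A)B$. Let $\nu_0,\nu_1,\dots$ be independent $\mathcal N(0,1)$ variables. We realize a $\mathcal N(0,I)$ vector as $\sum_j\nu_jA^jB$.

For a multisine, extend $u(t)=L_gS_g^tw_0$ to negative $t$. By almost periodicity this does not increase $\sup|u|$. Also $\Pi w_0=\sum_{j\ge0}A^jBu(-j-1)$. Hence each experiment has a symbol
$$f=\frac{F}{1-z^P},\qquad F(z)=v(z)+\sum_{j<P}\nu_jz^j,\tag{4}$$
where $z^\infty=0$ and

| Experiment | $P$ | $v(z)$ |
|---|---|---|
| (E1) | $\infty$ | $0$ |
| (E2) | $\infty$ | $-\sum_{j\ge0}u(-j-1)z^j$ |
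| (E3) | $N_g$ | $0$ |

Since $P>n$, we have $1/2\le|1-z^P|\le2$ for $|z|\le r$. For the pulse train in (E2), $v=-z^{N_g-1}/(1-z^{N_g})$. Thus $\|v\|_{\infty,r}\le2$ in (E1) and in every periodic experiment.

### B. The poles determine a family of level curves

Define
$$a(z)=\det(zI-A),\qquad \theta(z)=\frac{a(z)}{\det(I-zA)},\qquad V=-\log|\theta|,$$
and, for $\xi\in\mathbb C^n$,
$$g_\xi(z)=\xi^\top(zI-A)^{-1}B=\sum_{t\ge0}\xi^\top A^tB\,z^{-t-1}.$$
Our coordinates give $\|g_\xi\|_2=\|\xi\|$. Therefore $\xi\mapsto g_\xi$ is a bijection onto $\{h/a:\deg h<n\}$.

We use three facts. First, $\theta g_\xi$ is analytic on the closed disk and $|\theta|=1$ on $\mathbb T$. Cauchy–Schwarz gives
$$|g_\xi(z)|\le e^{V(z)}(1-|z|)^{-1/2}\|\xi\|,\qquad z\in\mathbb D.\tag{5}$$
Second, for any $f$ analytic in $\mathbb D$, write $\xi'=f(A)^\top\xi$. Then
$$fg_\xi-g_{\xi'}=\xi^\top(f(z)I-f(A))(zI-A)^{-1}B\quad\text{is analytic in }\mathbb D.\tag{6}$$
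Third, suppose that $\rho<R<1$ and that $g_\xi-\psi$ is analytic on $|z|\le R$. Then $g_\xi$ consists of the negative powers in the Laurent series of $\psi$ on $|z|=R$, so
$$\|\xi\|\le\|g_\xi\|_{2,R}\le\|\psi\|_{2,R}.\tag{7}$$

**Lemma 1.** *There are $\rho_1\in(\rho,1)$ and $\kappa\ge1$, depending only on $\rho$, with the following properties. Put $c_0=\log(1/\rho_1)/(2\kappa)$ and $t_0=\lceil2\kappa n\rceil$.*

*(a) For $\rho_1\le|z|\le1$,*
$$\frac n\kappa\log\frac1{|z|}\le V(z)\le\kappa n\log\frac1{|z|}.$$

*(b) For $4\kappa\le\ell\le c_0n$, the set $\Omega_\ell=\{z\in\mathbb D:V(z)>\ell\}$ contains the disk $|z|\le\rho_1$. Its boundary $\Gamma_\ell$ is a smooth curve $z=R_\ell(\omega)e^{i\omega}$, on which $|dz|\le\kappa^2d\omega$ and*
$$e^{-\kappa\ell/n}\le|z|\le e^{-\ell/(\kappa n)}\le1-2/n.$$

*(c) $\|A^{t_0}\|\le K\rho_1^{\kappa n}$.*

*Proof.* With $\lambda_1,\dots,\lambda_n$ the eigenvalues of $A$, set
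$$\Theta(z)=\frac{z\theta'(z)}{\theta(z)}=\sum_{i=1}^n\frac{z(1-|\lambda_i|^2)}{(z-\lambda_i)(1-\bar\lambda_iz)}.$$
On $\mathbb T$, each summand is a Poisson kernel with mean one and minimum at least $(1-\rho)/(1+\rho)$. The summands are uniformly bounded and equicontinuous near $\mathbb T$. We can therefore choose $\rho_1$ and $\kappa$ so that $\operatorname{Re}\Theta\ge n/\kappa$ and $|\Theta|\le\kappa n$ on the annulus. The derivative of $V$ with respect to $\log(1/|z|)$ is $\operatorname{Re}\Theta$, which proves (a).

The maximum principle gives $V\ge2c_0n$ on $|z|\le\rho_1$. On the annulus, $V$ is strictly monotone along rays. The implicit function theorem gives the curve, with $|dz/z|=(|\Theta|/\operatorname{Re}\Theta)\,d\omega$. Together with (a), this proves (b).

Finally, (5) and Cauchy's estimate on $|z|=\rho_1$ give $|\xi^\top A^tB|\le K\rho_1^{t-\kappa n}\|\xi\|$. Summing squares over $t\ge t_0$ proves (c). ∎

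We call the levels $\ell$ in (b) *admissible*. By (a) and (5),
$$\|1/\theta\|_{\infty,r}\le e^{2\kappa},\qquad \|g_\xi\|_\infty\le\|g_\xi\|_{\infty,r}\le K\sqrt n\,\|\xi\|.\tag{8}$$

### C. Typical symbols have many zeros

Let $Z(\ell)$ be the number of zeros of $f$ in $\Omega_\ell$. We call $f$ *regular at $\ell$* if $\ell$ is admissible and
$$\|f\|_{\infty,r}\le n^2,\qquad\int_{\Gamma_\ell}\frac{|dz|}{|f(z)|}\le n.$$
In particular, $f$ then has no zero on $\Gamma_\ell$. The next lemma is proved in the Appendix.

**Lemma 2.** *Let $f$ be the symbol (4).*

*(a) For each admissible $\ell$, the symbol is regular at $\ell$ with probability at least $1-K/n$.*

*(b) For $\delta\in(0,1)$ there is $c\in(0,c_0]$ such that, whenever $\ell=cn/(k+1)\ge4\kappa$, we have $\Pr\{Z(\ell)\ge k+1\}\ge1-\delta$.*

*(c) If $\|v\|_{\infty,r}\le2$, $\ell\to\infty$ and $\ell=o(n)$, then $2\ell Z(\ell)/n\to1$ in probability.*

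Write $[\psi]$ for the sum of the principal parts of a meromorphic function $\psi$ in $\Omega_\ell$. Outside $\Gamma_\ell$ it equals $\frac1{2\pi i}\oint_{\Gamma_\ell}\psi(\zeta)(z-\zeta)^{-1}d\zeta$. The distance from $\Gamma_\ell$ to $|z|=r$ is at least $1/n$. So, if $f$ is regular at $\ell$ and $\psi$ is analytic on $\overline{\Omega_\ell}$, then
$$\big\|[\psi/f]\big\|_{\infty,r}\le n^2\max_{\Gamma_\ell}|\psi|.\tag{9}$$

## IV. Limits of the relaxed fundamental lemma

### A. Zeros of the symbol hide directions of the data matrix

**Lemma 3.** *Consider any nonresonant generator and a symbol $f$ with $\|f\|_{\infty,r}\le n^2$. Then $\sup_Ts_T\le Kn^{5/2}$. If $f$ is regular at $\ell$ and $Z(\ell)\ge k+1$, then $\sup_Ts_T\le n^7e^{-\ell}$.*

*Proof.* By (3), $\mathscr D_T$ is the sum of a matrix of rank at most $N_g$ and
$$\begin{bmatrix}0\\ f(A)\,\mathscr C_{T-L+1}(A,B)\end{bmatrix},\qquad\|\mathscr C_{T-L+1}(A,B)\|\le1.$$
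Suppose that $\|\xi'\|\le\beta\|\xi\|$ on a subspace $\Xi\subseteq\mathbb C^n$ of dimension at least $k+1$. Then $\mathbb C^L\times\Xi$ has dimension greater than $N_g$, so it contains a unit vector that annihilates the first summand. Hence $s_T\le\beta$.

By (6)–(8), $\|\xi'\|\le\|fg_\xi\|_{\infty,r}\le Kn^{5/2}\|\xi\|$ for all $\xi$. This proves the first claim.

For the second, let $\varepsilon=e^{2\kappa}n^4e^{-\ell}$. If $\varepsilon>1/2$, the first claim suffices, so assume $\varepsilon\le1/2$. Let $p$ be the monic polynomial whose zeros are those of $f$ in $\Omega_\ell$. The space
$$W=\{h/p:\deg h<\deg p\}$$
has dimension $Z(\ell)$. For $\psi\in W$, the product $f\psi$ is analytic in $\mathbb D$. Applying (9) to $\theta f\psi$, and the maximum principle to $f\psi$, gives
$$\big\|[\theta\psi]\big\|_{\infty,r}\le n^4e^{-\ell}\|\psi\|_{\infty,r}.$$

Set $g=\psi-[\theta\psi]/\theta$. This rational function has no pole in $|z|\ge1$ and vanishes at infinity, while $\theta g$ has no pole in $\mathbb D$. Hence $ag$ is a polynomial of degree less than $n$. So $g=g_\xi$ for a vector $\xi$ that depends linearly on $\psi$. By (8),
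$$\|g_\xi-\psi\|_{\infty,r}\le\varepsilon\|\psi\|_{\infty,r},\qquad \|\psi\|_{\infty,r}\le2\|g_\xi\|_{\infty,r}\le K\sqrt n\,\|\xi\|.$$
In particular, $\psi\mapsto\xi$ is injective. Let $\Xi$ be its image.

By (6), the function $g_{\xi'}-f(g_\xi-\psi)$ is analytic in $\mathbb D$. Thus (7) yields
$$\|\xi'\|\le\|f(g_\xi-\psi)\|_{\infty,r}\le Kn^{13/2}e^{-\ell}\|\xi\|,\qquad \xi\in\Xi.$$
This proves the second claim. ∎

### B. Exponential loss of margin

We can now state the main result.

**Theorem 1.** *Suppose that Assumption 1 holds and that $N_g=L+k$ with $0\le k<n$.*

*(a) For $\delta\in(0,1)$ there is $c=c(\rho,M,\delta)>0$ such that, for large $n$, in each of (E1)–(E3),*
$$\Pr\Big\{\sup_Ts_T\le n^7\exp\Big(-\frac{cn}{k+1}\Big)\Big\}\ge1-\delta.$$

*(b) Let $k\to\infty$ with $k=o(n/\log n)$. In (E1) and in every periodic experiment, for each $\varepsilon\in(0,1)$,*
$$\Pr\Big\{\sup_Ts_T\le\exp\Big(-(1-\varepsilon)\frac n{2k}\Big)\Big\}\to1.$$

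Consider the design $N_g=L=n+1$ of [2, Corollary 2]. In these experiments its data are typically worth an exponentially small fraction of one white-noise window, however long they are collected. In (E2), no choice of frequencies and phases prevents this, even with full knowledge of the system. More generally, taking $\delta=1/4$ shows that a margin of $n^{-b}$ with probability $1/2$ requires
$$N_g\ge L-1+\frac{c\,n}{(b+7)\log n}.$$

For a pure delay, a small margin limits every identification method that treats the initial state as unknown.

**Corollary 1.** *Let $G(z)=z^{-n}$ and $L=n+1$. In each of (E1)–(E3), for large $n$, the following holds with probability at least $1-\delta$. For every $T\ge L$ there is a stable difference equation of order $n$, with transfer function $\tilde G$ and a solution $\tilde y$ for the same input, such that*
$$\|\tilde G-G\|_2\ge\frac1{3\sqrt n},\qquad\Big(\sum_{t=0}^{T-1}|\tilde y(t)-y(t)|^2\Big)^{1/2}\le n^7e^{-cn/(k+1)}.$$

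*Proof of Theorem 1.* For (a), take $c$ from Lemma 2(b) with $\delta/2$ in place of $\delta$, and put $\ell=cn/(k+1)$. If $\ell\ge4\kappa$, combine Lemma 2(a), Lemma 2(b) and the second claim of Lemma 3. Otherwise use the first claim, whose hypothesis holds with probability at least $1-K/n$.

For (b), put $\ell=(1-\varepsilon/2)n/(2k)$. By Lemma 2(a) and (c), with probability tending to one, $f$ is regular at $\ell$ and $Z(\ell)\ge k+1$. Apply Lemma 3 and note that $\log n=o(\ell)$. ∎

*Proof of Corollary 1.* The state $x(t)=y^{\langle n\rangle}(t)$ has identity Gramian. Take a real minimizer $(\eta,\xi)$ in (2). Regard its two parts as polynomials $\eta(z)$ and $\xi(z)$ of degrees at most $n$ and $n-1$. With $\sigma$ the forward shift, $\phi=\eta(\sigma)u+\xi(\sigma)y$ has norm $s_T$ on $0\le t\le T-L$.

Put $\alpha=1/(2\sqrt n)$, and define $\tilde y$ by
$$(\sigma^n+\alpha\xi(\sigma))\tilde y=(1-\alpha\eta(\sigma))u,\qquad\tilde y(t)=y(t)\quad(0\le t<n).$$
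Since $|\alpha\xi(z)|\le|z|^n/2$ for $|z|\ge1$, the filter $1/(z^n+\alpha\xi)$ is stable with gain at most $2$. It maps $\alpha\phi$ to $y-\tilde y$ from zero initial conditions. So $y-\tilde y$ has norm at most $2\alpha s_T\le s_T$, and Theorem 1(a) applies.

On $\mathbb T$ we have $|\tilde G-G|=\alpha|z^n\eta+\xi|/|z^n+\alpha\xi|$. Since $\|z^n\eta+\xi\|_2=1$, we get $\|\tilde G-G\|_2\ge2\alpha/3$. ∎

**Remark 1.** The bound on $\|\xi'\|$ in Lemma 3 is homogeneous in $\bar x_0$. Replacing the covariance in (E1), or the input variance in (E3), by $\tau^2$ times itself therefore multiplies the bounds of Theorem 1 by $\tau$. In (E2), the constant $c$ depends on $M$, and we make no claim for amplitudes that grow with $n$.

## V. Generators that attain or avoid the loss

### A. Periodic inputs attain the exponent

**Theorem 2.** *Suppose that Assumption 1 holds. Consider a periodic experiment with $N_g=L+k$, $0\le k<n$, and $T\ge N_g+L+t_0$. For large $n$, the following hold.*

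*(a) For $\delta\in(0,1)$, we have $s_T\ge e^{-Kn}$ with probability at least $1-\delta$, where $K=K(\rho,\delta)$.*

*(b) If $k\to\infty$ and $k=o(\sqrt{n/\log n})$, then*
$$\frac{2k}{n}\log\frac1{s_T}\to1\quad\text{in probability}.$$

*(c) There is $K=K(\rho)$ such that, if $k\ge K\log n$, then $s_T\ge n^{-Kn/k}$ with probability at least $1-K/n$.*

Part (a) shows that the exponent in Theorem 1 has the right order for bounded $k$. Part (b) shows that its constant $1/2$ is exact for every system. In that range, the pulse train has asymptotically the best exponent among all generators in (E1). Part (c) shows that most of the saving in [2] can be kept: for fixed $\varepsilon\in(0,1)$, dimension $L+\lceil\varepsilon n\rceil$ gives an inverse-polynomial margin.

The proof uses two lemmas. Write $N=N_g$ and $\hat u(\mu)=\sum_{t=0}^{N-1}u(t)\mu^{-t}$ for $\mu^N=1$. Let $(\eta,\xi)$ be a minimizer in (2), and set
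$$g(z)=\sum_{j=0}^{L-1}\eta_jz^j+g_\xi(z),\qquad\text{so that }\|g\|_2=1.$$
Let $\gamma(z)=\sum_{j=-k}^{L-1}\gamma_jz^j$ interpolate $g$ at the $N$-th roots of unity. Then $\|\gamma\|_2^2=N^{-1}\sum_\mu|g(\mu)|^2$.

**Lemma 4.** *Let $u$ be $N$-periodic with $\min_\mu|\hat u(\mu)|\ge1/n$. Let $f$ be a symbol, and let $T\ge N+L+t_0$. Then*
$$\|\xi'\|\le Ks_T,\qquad\|\gamma\|_2\le Kns_T.\tag{10}$$
*Suppose also that $f$ is regular at $\ell$. Let $q$ be a polynomial of degree at most $k$ such that $q/f$ is analytic in $\Omega_\ell$ and $Q=\max_{\mathbb T}|q|/\min_{\mathbb T}|q|$ is finite. Then*
$$s_T\ge n^{-3}Q^{-1}e^{-(1+\kappa k/n)\ell}.\tag{11}$$

*Proof.* By (3),
$$\eta^\top u^{\langle L\rangle}(t)+\xi^\top x(t)=\frac1N\sum_\mu\hat u(\mu)g(\mu)\mu^t+\xi'^\top A^tB.$$
The left side has norm at most $s_T$ on $0\le t<t_0+N$. Let $b$ be the norm of the periodic term over one period. The last $N$ samples give
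$$b\le s_T+\|A^{t_0}\|\,\|\xi'\|.$$
The first $t_0$ samples cover a bounded number of periods, because $N>n$. They give
$$\|\xi'\|\le s_T+Kb+\|A^{t_0}\|\,\|\xi'\|.$$
By Lemma 1(c), $b+\|\xi'\|\le Ks_T$. Parseval's identity gives $\|\gamma\|_2\le nb$, and (10) follows.

Next, the function $h=q(g-\gamma)/(z^N-1)$ is analytic on and outside $\Gamma_\ell$. It is $O(1/z)$ at infinity, since $N=L+k$. For $z_0\in\mathbb T$, Cauchy's formula gives
$$h(z_0)=\frac1{2\pi i}\oint_{\Gamma_\ell}\frac{q(z)\,(g(z)-\gamma(z))}{(z^N-1)(z_0-z)}\,dz.$$
By (6), $(q/f)(fg-g_{\xi'})$ is analytic on $\overline{\Omega_\ell}$. We may therefore replace $g$ by $g_{\xi'}/f$ in the integral.

On $\Gamma_\ell$ we have $|z_0-z|\ge1/n$, $|z^N-1|\ge1/2$ and $|q|\le\max_{\mathbb T}|q|$. By (5), Cauchy–Schwarz and Lemma 1(b), we also have
$$|g_{\xi'}|\le\sqrt n\,e^\ell\|\xi'\|,\qquad|\gamma|\le\sqrt n\,e^{\kappa k\ell/n}\|\gamma\|_2.$$
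Regularity and (10) now give
$$\|g-\gamma\|_\infty\le\frac{2\|h\|_\infty}{\min_{\mathbb T}|q|}\le Kn^{5/2}Q\,e^{(1+\kappa k/n)\ell}s_T.$$
Since $1=\|g\|_2\le\|\gamma\|_2+\|g-\gamma\|_\infty$, we obtain (11). ∎

**Lemma 5.** *If $f$ is regular at $\ell$ and $k\ell\ge6\kappa n\log n$, then there is a polynomial $q$ as in Lemma 4 with $Q\le3$.*

*Proof.* Work in the Hilbert space of power series $\psi=\sum_{j\ge0}\psi_jz^j$ with norm $\|\psi\|_{2,r}$. Define
$$\mathcal R\psi=f\cdot[z^k\psi/f],\qquad\mathcal S\psi=\sum_{j\ge0}\psi_{j+k}z^j.$$
The function $\mathcal R\psi$ is analytic in $\mathbb D$. On $\Gamma_\ell$ we have $|z|^k\le n^{-6}$ and $|\psi|\le\sqrt n\,\|\psi\|_{2,r}$. Hence (9) gives $\|\mathcal R\|\le n^{-3/2}$. Also $\|\mathcal S\|\le r^{-k}\le3$. By a Neumann series, $\psi=1+\mathcal S\mathcal R\psi$ has a solution of norm at most $2$.

Put $q=z^k\psi-\mathcal R\psi$. By the definition of $\mathcal R$, the quotient $q/f$ is analytic in $\Omega_\ell$. By the equation for $\psi$, the difference $z^k-q$ is the sum of the terms of $\mathcal R\psi$ of degree less than $k$. So $q$ is a polynomial of degree $k$, and on $\mathbb T$,
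$$|q-z^k|\le\sqrt k\,r^{-k}\|\mathcal R\psi\|_{2,r}\le6/n\le1/2.\qquad∎$$

*Proof of Theorem 2.* For the pulse train, $\hat u\equiv1$. In (E3), the probability that $|\hat u(\mu)|<1/n$ is at most $1/(Nn^2)$ for nonreal $\mu$, and at most $1/n$ for $\mu=\pm1$. So the input hypothesis of Lemma 4 holds with probability at least $1-K/n$.

(a) Give $\mathbb C^n$ the Hilbert norm $\xi\mapsto\|g_\xi\|_{2,\rho_1}$. By (5) and (7), it lies between $\|\xi\|$ and $e^{Kn}\|\xi\|$. By (6) and (7), $f(A)^\top$ has norm at most $\|f\|_{\infty,\rho_1}$ on this space. Its smallest singular value there is thus at least
$$\|f\|_{\infty,\rho_1}^{1-n}\prod_{i=1}^n|f(\lambda_i)|.$$
We have $\mathbb E\|f\|_{\infty,\rho_1}\le K$. Integrating over $\nu_0$ gives $\mathbb E\log^+(1/|f(\lambda_i)|)\le K$. Markov's inequality therefore yields $\|\xi\|\le e^{Kn}\|\xi'\|$ for all $\xi$, with probability at least $1-\delta/2$.

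Since $L\le N$, Parseval's identity gives $\|\eta\|\le\|\gamma\|_2+\|g_\xi\|_\infty$. By (8) and (10), we conclude that $1\le\|\eta\|+\|\xi\|\le e^{Kn}s_T$.

(b) Fix $\varepsilon>0$ and put $\ell=(1+\varepsilon)n/(2k)$. By Lemma 2, with probability tending to one, $f$ is regular at $\ell$ and $Z(\ell)\le k$. Let $q$ be the monic polynomial with these zeros. Each linear factor has modulus between $2/n$ and $2$ on $\mathbb T$, so $Q\le n^k$. By (11),
$$\log(1/s_T)\le(k+3)\log n+(1+\kappa k/n)\ell=(1+\varepsilon+o(1))\frac n{2k}.$$
Theorem 1(b) gives the reverse inequality.

(c) The level $\ell=6\kappa n(\log n)/k$ is admissible when $k\ge(6\kappa/c_0)\log n$. Combine Lemma 2(a), Lemma 5 and (11). ∎

### B. A delayed pulse avoids the loss near the origin

Let $u(L-1)=1$ and $u(t)=0$ otherwise. This input comes from a nilpotent generator of dimension $L$, the smallest allowed by Proposition 1.

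**Theorem 3.** *Suppose that Assumption 1 holds, $n$ is large and $T\ge2L+t_0$. The delayed pulse gives $s_T\ge n^{-2\kappa-3}$ for every initial state with $\|x(0)\|\le n$.*

This ball contains a $\mathcal N(0,I)$ initial state with probability at least $1-1/n$. Hence, at equal dimension and unit amplitude, the delayed pulse typically beats any given multisine by an exponential factor. There is no conflict with (E1), which is centered at $\Pi w_0=-A^{-L}B$ and not at the origin.

*Proof.* Let $f_0(z)=\sum_{j\ge0}(x(0)^\top A^jB)z^j$. Since the Gramian is the identity, $f_0(A)B=x(0)$ and $\|f_0\|_2\le n$. Thus $x(L)=f(A)B$ with $f=1+z^Lf_0$.

Put $R=n^{-2/n}$, which lies in $[\rho_1,r]$. On $|z|\le R$ we have $|z^Lf_0|\le n^{-2}n^{3/2}\le1/2$. By (6), $g_\xi-g_{\xi'}/f$ is analytic on this disk. Then (5), (7) and Lemma 1(a) give
$$\|\xi\|\le2n^{2\kappa+1/2}\|\xi'\|.$$

Let $(\eta,\xi)$ be a minimizer in (2). For $L\le t<L+t_0$, entry $t$ of $[\eta^\top\ \xi^\top]\mathscr D_T$ is $\xi'^\top A^{t-L}B$. Lemma 1(c) therefore gives $\|\xi'\|\le2s_T$.

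For $t<L$, the entry is $\eta_{L-1-t}+\xi^\top A^tx(0)$. Since $\|A\|\le1$ and $\|A^{t_0}\|\le1/2$, we have $\sum_t\|A^t\|^2\le2t_0$. Hence $\|\eta\|\le s_T+Kn^{3/2}\|\xi\|$. Altogether, $1\le Kn^{2\kappa+2}s_T$. ∎

## VI. Conclusion

For uniformly stable SISO systems with $L>n$, the almost-everywhere rank guarantee of [2] does not imply a useful singular value for typical initial states. In periodic experiments with $1\ll k\ll\sqrt{n/\log n}$, the exact exponent of the loss is $n/(2k)$. A linear number of extra generator states, or a delayed pulse with a moderate initial state, makes the loss polynomial.

For $k$ beyond $\sqrt{n/\log n}$, our bounds on the exponent leave a gap of order $\log n$. In particular, the least excess that gives periodic experiments an inverse-polynomial margin is located only between the orders $n/\log n$ and $n$.

## Appendix

We use the bound $\mathbb E|Y|^{-1/2}\le K(\operatorname{Var}Y)^{-1/4}$, valid for a real Gaussian variable $Y$ with any mean. Since $f$ and $F$ have the same zeros in $\mathbb D$ and comparable moduli on $|z|\le r$, it suffices to estimate $F$.

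*Proof of Lemma 2(a).* The triangle inequality gives $\mathbb E\|F\|_{\infty,r}\le Kn$. For nonreal $z$,
$$|F(z)|^{-1}\le|\operatorname{Re}F(z)|^{-1/2}\,|\operatorname{Im}F(z)|^{-1/2}.$$
The variable $\nu_0$ enters only the real part, with coefficient one. The variable $\nu_1$ enters the imaginary part with coefficient $\operatorname{Im}z$. Integrating over $\nu_0$ and then $\nu_1$ gives $\mathbb E|F(z)|^{-1}\le K|\operatorname{Im}z|^{-1/2}$. By Lemma 1(b),
$$\mathbb E\int_{\Gamma_\ell}\frac{|dz|}{|F|}\le K\int_0^{2\pi}|\sin\omega|^{-1/2}d\omega\le K.$$
Markov's inequality finishes the proof. ∎

*Proof of Lemma 2(b).* Let $1/n\le\tau\le1$. On $|z|=e^{-\tau}$,
$$\mathbb E|F-v|^2=\sum_{j<P}e^{-2j\tau}\in\Big[\frac1{4\tau},\frac2\tau\Big].$$
So the real or the imaginary part of $F(z)$ has variance at least $1/(8\tau)$, and
$$\mathbb E|F(z)|^{-1/2}\le K\tau^{1/4}.\tag{12}$$
The coefficients of $v$ are bounded by $M$, so the circle mean of $\mathbb E|F|^2$ is at most $2(1+M^2)/\tau$.

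Let $m(\tau)$ be the circle mean of $\log|F|$. Apply concavity of the logarithm and Markov's inequality to the circle means of $|F|^2$ and $|F|^{-1/2}$. This gives $K_1=K_1(M,\delta)$ such that, for each such $\tau$,
$$\Pr\{|m(\tau)-\tfrac12\log(1/\tau)|\le K_1\}\ge1-\delta/2.$$

Choose $c=\min\{c_0,e^{-4K_1-2}/\kappa\}$, $\tau_1=1/(k+1)$ and $\tau_2=\kappa c\tau_1=\kappa\ell/n$. Both $\tau_1$ and $\tau_2$ lie in $[1/n,1]$. With probability at least $1-\delta$, Jensen's formula gives
$$1\le m(\tau_2)-m(\tau_1)=\int_{\tau_2}^{\tau_1}\#\{\text{zeros of }F\text{ in }|z|<e^{-\tau}\}\,d\tau\le\frac{Z(\ell)}{k+1}.$$
The last step holds because the disk $|z|<e^{-\kappa\ell/n}$ lies in $\Omega_\ell$. ∎

*Proof of Lemma 2(c).* Put $\tau=\ell/n$ and fix $0<\alpha<\beta$. Let $\chi$ be smooth and nondecreasing, equal to zero on $[0,\alpha]$ and to one on $[\beta,\infty)$. Then $\varphi=\chi(V/\ell)$ is smooth with compact support in $\mathbb D$. Since $V$ is harmonic away from the eigenvalues,
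$$\Delta\varphi=\ell^{-2}\chi''(V/\ell)\,|\theta'/\theta|^2.$$
This is $O(\tau^{-2})$. It is supported on the points $z=e^{-\tau t+i\omega}$ with $\alpha/\kappa\le t\le\kappa\beta$.

Let $\hat F=(1-|z|^2)^{1/2}F$ and $X=\log|\hat F|-b_0$, where $b_0$ is the expected log-modulus of a standard complex Gaussian variable. The zero-counting measure of $F$ is $(2\pi)^{-1}\Delta\log|F|$. With $dS$ denoting area, Green's identity gives
$$\sum_{F(\zeta)=0}\varphi(\zeta)=\frac1\pi\int\frac{\varphi\,dS}{(1-|z|^2)^2}+\frac1{2\pi}\int X\,\Delta\varphi\,dS.\tag{13}$$

We first evaluate the deterministic term. Equicontinuity of $\Theta/n$ gives
$$\log\frac1{R_\ell(\omega)}=(1+o(1))\frac{\ell}{\Theta(e^{i\omega})}$$
uniformly in $\omega$. Since $\Theta$ has mean $n$ on $\mathbb T$,
$$\frac1\pi\int_{\Omega_\ell}\frac{dS}{(1-|z|^2)^2}=\frac1{2\pi}\int_0^{2\pi}\frac{R_\ell(\omega)^2}{1-R_\ell(\omega)^2}\,d\omega=(1+o(1))\frac n{2\ell}.$$
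The same holds at the levels $\alpha\ell$ and $\beta\ell$. So the first term on the right of (13) lies between $(1+o(1))/(2\beta\tau)$ and $(1+o(1))/(2\alpha\tau)$.

Let $\mathcal E$ be the second term. Writing $z'=e^{-\tau t'+i\omega'}$, we have
$$\tau^2\,\mathbb E\mathcal E^2=O(1)\int|\mathbb EX(z)X(z')|\,dt\,dt'\,d\omega\,d\omega',$$
where the domain of integration is bounded and independent of $n$. Fix a point of it at which none of $2\omega$, $2\omega'$ and $\omega\pm\omega'$ is a multiple of $2\pi$.

The pair $(\hat F(z),\hat F(z'))$ is Gaussian. Its means are $O(\sqrt\tau)$ because $\|v\|_{\infty,r}\le2$. Its variances, $1-|z|^{2P}$ and $1-|z'|^{2P}$, tend to one because $\tau P\ge\ell\to\infty$. Every other covariance or pseudo-covariance is $O(\tau)$ times a geometric sum whose ratio stays away from $1$, and so tends to zero. Hence the pair converges in law to two independent standard complex Gaussian variables.

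By (12) and $\mathbb E|\hat F|^2\le5$, the fourth moments of $X$ are uniformly bounded. Therefore $\mathbb EX(z)X(z')$ is bounded and tends to zero at almost every point. Dominated convergence gives $\tau\mathcal E\to0$ in mean square.

Finally, the left side of (13) is at least $Z(\ell)$ when $\beta=1$, and at most $Z(\ell)$ when $\alpha=1$. Letting the other parameter tend to one proves the claim. ∎
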